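# Continuous Right Inverses of Quadratic Matrix Mappings and the Limits of Rank Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask when a system of $m$ quadratic matrix (QM) equations in an $n\times r$ matrix has a solution that depends continuously on the right-hand side, taken in the relative interior of the semidefinite relaxation of the image. Such a solution always exists for $m\le r$ real or $m\le 2r$ complex equations. It can fail to exist with one more equation, even when the image is convex. Our main result concerns homogeneous systems with a positive definite linear combination. For these, $O(\sqrt m)$ columns suffice for each right-hand side separately, but continuity can require a number of columns linear in $m$. Over the complex field, the worst-case number is exactly $(m-1)/2$ for odd $m\ge3$, and is determined to within one for even $m$. Over the real field it is determined to within a factor of two. We give an application to worst-case implementation errors.

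**Keywords** Quadratic matrix functions · Convexity of quadratic maps · Rank reduction · Continuous selection · Characteristic classes

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. A *QM mapping of order $r$* is a mapping $g:\mathbb F^{n\times r}\to\mathbb R^m$ with components

$$g_i(Z)=\operatorname{Tr}(Z^*A_iZ)+2\Re\operatorname{Tr}(B_i^*Z)+c_i,\qquad i=1,\dots,m, \tag{1}$$

where the $A_i$ are Hermitian. It is *homogeneous* if all $B_i$ and $c_i$ vanish, and *definite* if some real linear combination of the $A_i$ is positive definite. Put $\theta=\dim_{\mathbb R}\mathbb F$ and $\varphi(k)=k+\theta k(k-1)/2$.

Beck [1], building on [2], proved that the image of $g$ equals its semidefinite relaxation $W$ when $m\le\theta r$. Under mild conditions on $n$, the bound rises to $\theta r+1$ for definite mappings and to $\varphi(r+1)$ for definite homogeneous ones. The last bound is quadratic in $r$. It comes from the rank theorems of Barvinok, Pataki, and Au-Yeung and Poon [3–6].

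These results solve $g(Z)=x$ for one $x\in W$ at a time. When $x$ is a varying parameter, one would like to strengthen them by making $Z$ depend continuously on $x$. We call $\sigma:\operatorname{ri}W\to\mathbb F^{n\times r}$ a *right inverse* of $g$ if $g(\sigma(x))=x$ throughout the relative interior $\operatorname{ri}W$. The boundary is excluded because continuity can fail there even for the classical numerical range [7].

Three lines of earlier work bear on this question.

(i) *Inverse numerical range.* Lins and Parihar [8] constructed continuous selections for the inverse of the numerical range map, away from finitely many boundary points. This is the closest result that we know. It corresponds to definite homogeneous mappings with $\mathbb F=\mathbb C$, $r=1$ and $m=3$.

(ii) *Topology and hidden convexity.* Bundles of eigenspaces of matrix pencils were used by Gutkin, Jonckheere and Karow [9] to study convexity, and by Agrachev and Lerario [10] to study solution sets. Chandrasekaran, Duff, Rodriguez and Shu [11] derive hidden convexity from continuous choices of Lagrangian optimizers.

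(iii) *Pure-state tomography.* A number of Hermitian forms linear in $n$ can determine each rank-one matrix among all positive semidefinite matrices [12]. The boundary of $W$ then contains a copy of a projective space, which suggests an obstruction to continuity. Such systems need at least about $4n$ forms [13]. To reach the sharp constant we use a different space, and construct a pencil that realizes a prescribed line bundle on it.

In Sect. 2 we show that an analytic right inverse exists if $m\le\theta r$, and also if $m\le\theta r+1$ and $g$ is definite and homogeneous. The first bound is sharp for every $r$, even among mappings with a convex image. Section 3 contains the main result. For every $r\ge2$, there are definite homogeneous mappings with $2r+3$ complex or $2r+2$ real components that have a convex image and no continuous right inverse. Thus the quadratic bound $\varphi(r+1)$ becomes linear once continuity is required. We also show that the product $ZZ^*$ can be chosen continuously up to $m=\varphi(r+1)-1$, and in general no further. Section 4 treats the uncertainty sets of [1, Sect. 4.2]. The topological facts used are collected in Appendix A.

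**Notation** We write $\langle X,Y\rangle=\Re\operatorname{Tr}(X^*Y)$. The associated norm is $\|\cdot\|$, and $\|\cdot\|_2$ is the spectral norm. The space of Hermitian $n\times n$ matrices over $\mathbb F$ is $\mathcal H^n$; its real dimension is $\varphi(n)$. We set $\mathcal A(X)=(\langle A_1,X\rangle,\dots,\langle A_m,X\rangle)$. Projections are orthogonal.

## 2 Review and Extension: Right Inverses of QM Mappings

### 2.1 Convexity of the Image

After taking a Schur complement, the relaxed image defined in [1] becomes the convex set

$$W=\{g(Z)+\mathcal A(S):Z\in\mathbb F^{n\times r},\ S\succeq0\}.$$

For homogeneous $g$ it does not depend on $r$, and by [14, Theorem 6.6],

$$W=\{\mathcal A(X):X\succeq0\},\qquad \operatorname{ri}W=\{\mathcal A(X):X\succ0\}. \tag{2}$$

**Theorem 2.1** [1, Theorems 3.1, 3.3 and 3.4] *The image of $g$ equals $W$ in each of the following cases:*

(i) *$m\le\theta r$;*

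(ii) *$g$ is definite, $n\ge2$ and $m\le\theta r+1$;*

(iii) *$g$ is definite and homogeneous, $n\ge r+2$ and $m\le\varphi(r+1)$.*

### 2.2 An Analytic Right Inverse

The next proof combines two familiar devices: a dimension count for a generic objective, as in [15], and inversion of the gradient of a dual function, as in [16].

**Theorem 2.2** (Existence of a Right Inverse) *The mapping $g$ has a real-analytic right inverse if either*

(i) *$m\le\theta r$, or*

(ii) *$g$ is definite and homogeneous, and $m\le\theta r+1$.*

*Proof* If $\mu^Tx$ is constant on $W$ for some $\mu\ne0$, then one equation follows from the others and can be deleted. In case (ii) the deletion does not change the span of the $A_i$. We may therefore assume that $W$ has interior points.

Let $A_0=I$ in case (i) and $A_0=0$ in case (ii). For a matrix $B_0$ to be chosen, put

$$A(\lambda)=A_0+\sum_{i=1}^m\lambda_iA_i,\qquad B(\lambda)=B_0+\sum_{i=1}^m\lambda_iB_i .$$

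The set $\Lambda=\{\lambda:A(\lambda)\succ0\}$ is nonempty, open and convex, and its closure is $\{\lambda:A(\lambda)\succeq0\}$. We claim that $B_0$ can be chosen so that

$$A(\lambda)Z+B(\lambda)\ne0\quad\text{for all }\lambda\in\partial\Lambda,\ Z\in\mathbb F^{n\times r}. \tag{3}$$

For fixed $\lambda\in\partial\Lambda$ the matrix $A(\lambda)$ is singular. Hence the matrices $B_0$ that violate (3) at $\lambda$ form an affine subspace of real codimension at least $\theta r$.

In case (i), $\lambda$ ranges over a semialgebraic set of dimension at most $m-1<\theta r$. In case (ii), $\lambda=0$ excludes only $B_0=0$, and otherwise the subspace depends only on $\lambda/\|\lambda\|$. These directions form a semialgebraic set of dimension at most $m-2<\theta r$. In both cases the excluded matrices form a semialgebraic set of positive codimension, which proves the claim.

Consider the dual function

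$$\psi(\lambda)=\inf_Z\{\langle Z,A_0Z\rangle+2\langle B_0,Z\rangle+\lambda^Tg(Z)\}.$$

It is concave and upper semicontinuous, and by (3) it is finite exactly on $\Lambda$. There it is analytic, the infimum is attained at $Z(\lambda)=-A(\lambda)^{-1}B(\lambda)$, and

$$\nabla\psi(\lambda)=g(Z(\lambda)),\qquad \mu^T\nabla^2\psi(\lambda)\mu=-2\langle G,A(\lambda)^{-1}G\rangle,$$

where $G=\sum_i\mu_i(A_iZ(\lambda)+B_i)$.

Suppose that $G=0$. Then $A(\lambda+t\mu)Z(\lambda)+B(\lambda+t\mu)=0$ for all real $t$. By (3), the line $\lambda+\mathbb R\mu$ misses $\partial\Lambda$, so it lies in $\Lambda$. This forces $\sum\mu_iA_i=0$, and then $\sum\mu_iB_i=0$. Hence $\mu^Tx$ is constant on $W$, and $\mu=0$. The Hessian is therefore negative definite, and $\nabla\psi$ is an analytic diffeomorphism of $\Lambda$ onto its image.

It remains to show that this image contains each $x\in\operatorname{int}W$. Choose $\delta>0$ such that the $2m$ points $x\pm\delta e_i$ lie in $W$. If $x'=g(Z)+\mathcal A(S)$ with $S\succeq0$ is one of them, then $\langle A(\lambda),S\rangle\ge0$ gives

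$$\psi(\lambda)\le\langle Z,A_0Z\rangle+2\langle B_0,Z\rangle+\langle A_0,S\rangle+\lambda^Tx',\qquad\lambda\in\Lambda.$$

Consequently $\psi(\lambda)-\lambda^Tx\le C-\delta\|\lambda\|_\infty$ for a constant $C$. This function thus attains its maximum at a point of $\Lambda$, and there $\nabla\psi(\lambda)=x$. The required mapping is $\sigma(x)=Z((\nabla\psi)^{-1}(x))$. □

### 2.3 One Additional Function

The bound in Theorem 2.2(i) cannot be raised by assuming that the image is convex.

**Proposition 2.1** *For each field and each $r\ge1$, there is a QM mapping of $\mathbb F^{2\times r}$ onto $\mathbb R^{\theta r+1}$ with no continuous right inverse.*

*Proof* We adapt the classical cusp map. Let $d=\theta r$, regard the two rows of $Z$ as vectors $y,z\in\mathbb R^d$, and put

$$g(Z)=\big(\|y\|^2-z_1,\ y^Tz,\ y_2,\dots,y_d\big).$$

To reach a point $x$, read $y_2,\dots,y_d$ from $x$ and take $z=(\|y\|^2-x_1,0,\dots,0)$. The remaining equation $y_1(\|y\|^2-x_1)=x_2$ is a cubic in $y_1$, so it has a real root.

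On the line $x=(3,t,0,\dots,0)$, every solution satisfies $y_1^3-3y_1=t$. A continuous solution $y_1(t)$ would be injective and unbounded in both directions, and hence a bijection of $\mathbb R$. Its inverse would be $y_1\mapsto y_1^3-3y_1$, which is not injective. □

When $\theta r=2$, the failure occurs even under the hypotheses of Theorem 2.1(ii). This includes the three complex quadratic functions of [1, Corollary 3.1(ii)].

**Proposition 2.2** *If $\theta r=2$, there is a definite QM mapping $\mathbb F^{2\times r}\to\mathbb R^3$ with no continuous right inverse.*

*Proof* For $\mathbb F=\mathbb C$ and $r=1$, take

$$g(y,z)=\big(|y|^2+|z|^2,\ y+\bar yz\big)\in\mathbb R\times\mathbb C .$$

For $\mathbb F=\mathbb R$ and $r=2$, identify the columns of $Z$ with $z_1,z_2\in\mathbb C$, and substitute $\bar y=(z_1-iz_2)/\sqrt2$ and $z=(z_1+iz_2)/\sqrt2$. The quadratic parts become $|z_1|^2+|z_2|^2$ and $(z_1^2+z_2^2)/2$, so the same mapping is a real QM mapping of order two.

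The image contains $(0,0)$, $(4,0)$ and the circle $g(\sqrt2e^{it},e^{2it})=(3,2\sqrt2e^{it})$. Hence the disc $\{(3,\zeta):|\zeta|\le2\}$ lies in $\operatorname{int}W$. Suppose that $(y(\zeta),z(\zeta))$ is a continuous solution on this disc. Since $y(\zeta)\ne0$ for $\zeta\ne0$, the winding number of $y$ along $|\zeta|=R$ is the same for all $0<R\le2$.

Write $\zeta=y(1+\omega)$ with $\omega=z\bar y/y$. If $\omega$ is real and at most $-1$, then $|z|\ge1$, so $|\zeta|\le\sqrt2(\sqrt3-1)<2$. Thus $1+\omega$ avoids $(-\infty,0]$ on $|\zeta|=2$, and the winding number is $1$.

Now consider small circles. If $y(0)\ne0$, the winding number is $0$. If $y(0)=0$, then $|z(0)|=\sqrt3>1$, and the factorization $\zeta=\bar yz\,(1+y/(\bar yz))$ shows that it is $-1$. Either case is a contradiction. □

## 3 Homogeneous QM Mappings without a Continuous Right Inverse

In Sect. 3.1 we encode an arbitrary line bundle over a compact subset of $\mathbb R^N$ in only $N+2$ matrices. In Sect. 3.2 we show that a continuous right inverse of order $r$ would give $r$ sections of that bundle with no common zero. Section 3.3 considers the weaker requirement that only $ZZ^*$ be continuous.

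### 3.1 A Pencil Associated with a Line Bundle

**Lemma 3.1** *Let $M\subset\mathbb R^N$ be nonempty and compact, and let $P_u$, $u\in M$, be a continuous family of rank-one projections on $\mathbb F^\ell$. For arbitrarily large $n$, there exist matrices $A_1,\dots,A_{N+2}\in\mathcal H^n$ and $\Xi\in\mathbb F^{\ell\times n}$, and a continuous mapping $\lambda:M\to\mathbb R^{N+2}$, with the following properties.*

(i) *$A_1=I$, the matrices $A_2,\dots,A_{N+1}$ are diagonal, and $\lambda_{N+2}\equiv1$.*

(ii) *For every $u\in M$, the matrix $H_u=\sum_i\lambda_i(u)A_i$ has a negative eigenvalue.*

(iii) *If $u\in M$ and $z^*H_uz<0$, then $P_u\Xi z\ne0$.*

*Proof* By uniform continuity, choose $\delta>0$ such that

$$\|P_u-P_{u'}\|_2^2\le2^{-N-2}\quad\text{whenever }\|u-u'\|\le2\delta .$$

Take a cubic grid that comes within $\delta$ of every point of $\mathbb R^N$. Let $p_1,\dots,p_n$ be the grid points within $\delta$ of $M$. Refining the grid makes $n$ arbitrarily large. For each $j$, choose $u_j\in M$ with $\|u_j-p_j\|\le\delta$ and a unit vector $\xi_j$ in the range of $P_{u_j}$. Let $\Xi=(\xi_1,\dots,\xi_n)$.

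For $u\in M$, put $d(u)=\min_j\|p_j-u\|^2$, and let $J(u)$ be the set of minimizing indices. These index the grid points nearest to $u$. Therefore $|J(u)|\le2^N$, and $\|u-u_j\|\le2\delta$ for $j\in J(u)$. If $z$ is a unit vector supported on $J(u)$ and $P_u\Xi z=0$, the Cauchy–Schwarz inequality gives

$$\|\Xi z\|^2=\|(I-P_u)\Xi z\|^2\le\sum_{j\in J(u)}\|(P_{u_j}-P_u)\xi_j\|^2\le\tfrac14 . \tag{4}$$

We now perturb the usual lifting of the points $p_j$ to a paraboloid. For $\eta>0$, define

$$A_1=I,\qquad A_{i+1}=\operatorname{diag}\big((p_j)_i\big)_{j=1}^n\quad(1\le i\le N),\qquad A_{N+2}=\operatorname{diag}\big(\|p_j\|^2\big)_{j=1}^n-\eta\,\Xi^*\Xi,$$

and let $\lambda(u)=\big(\|u\|^2-d(u)+\eta/2,\ -2u,\ 1\big)$. Then (i) holds, and

$$H_u=D_u+\eta\big(\tfrac12I-\Xi^*\Xi\big),\qquad D_u=\operatorname{diag}\big(\|p_j-u\|^2-d(u)\big)_{j=1}^n\succeq0 .$$

For $j\in J(u)$, the $j$th diagonal entry of $H_u$ is $-\eta/2$. This proves (ii).

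We claim that (iii) holds for all small $\eta$. Otherwise there are $\eta_\nu\to0$, points $v_\nu\in M$ and unit vectors $z_\nu$ such that $P_{v_\nu}\Xi z_\nu=0$ and

$$0\le z_\nu^*D_{v_\nu}z_\nu<\eta_\nu\big(\|\Xi z_\nu\|^2-\tfrac12\big).$$

Pass to a subsequence with $v_\nu\to u$ and $z_\nu\to z$. Then $z^*D_uz=0$, so $z$ is supported on $J(u)$. Moreover, $P_u\Xi z=0$ and $\|\Xi z\|^2\ge\frac12$. This contradicts (4). □

Combining the construction with Lemma A.1 gives the obstruction that we need.

**Lemma 3.2** *Let $k\ge1$ and $m=2k+\theta+1$. There exist $n\ge k+2$, matrices $A_1=I,A_2,\dots,A_m\in\mathcal H^n$, all diagonal except possibly the last, a compact set $M$, and continuous families*

$$H_u=\sum_{i=1}^m\lambda_i(u)A_i,\qquad X_u\succ0,\qquad u\in M,$$

*with $\lambda$ continuous and $\lambda_m\equiv1$, such that:*

(i) *$\langle H_u,X_u\rangle<0$ for all $u\in M$;*

(ii) *if $r\le k$, no continuous $Z:M\to\mathbb F^{n\times r}$ satisfies $\langle Z(u),H_uZ(u)\rangle<0$ for all $u\in M$.*

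*Proof* Apply Lemma 3.1 to the family in Lemma A.1. Here $N=2k+\theta-1$, so $N+2=m$.

Let $H_u^-=((H_u^2)^{1/2}-H_u)/2$. This matrix is positive semidefinite, nonzero and continuous in $u$. For $X_u=H_u^-+\gamma I$ we have

$$\langle H_u,X_u\rangle=-\|H_u^-\|^2+\gamma\operatorname{Tr}H_u .$$

By compactness, (i) holds for a small $\gamma>0$.

Suppose that a mapping $Z$ as in (ii) exists. By adding zero columns we may take $r=k$. For each $u$, some column $z$ of $Z(u)$ satisfies $z^*H_uz<0$. Lemma 3.1(iii) then gives $P_u\Xi Z(u)\ne0$ for all $u$, contrary to Lemma A.1. □

### 3.2 The Lower Bound

The main theorem also covers approximate solutions and solutions defined in several pieces.

**Theorem 3.1** (Lower Bound on the Order) *Let $k\ge1$ and $m=2k+\theta+1$. There exist $n\ge k+2$, matrices $A_1=I,A_2,\dots,A_m\in\mathcal H^n$, a compact set $K\subset\{\mathcal A(X):X\succ0\}$ and $\varepsilon>0$ with the following property. If $K$ is covered by relatively open sets $K_1,\dots,K_q$, and continuous mappings $\sigma_j:K_j\to\mathbb F^{n\times r}$ satisfy*

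$$\|\mathcal A(\sigma_j(x)\sigma_j(x)^*)-x\|\le\varepsilon,\qquad x\in K_j,$$

*then $qr\ge k+1$.*

*Proof* Take the data of Lemma 3.2, and put $x(u)=\mathcal A(X_u)$ and $K=x(M)$. Since $\lambda(u)^Tx(u)=\langle H_u,X_u\rangle<0$, compactness gives an $\varepsilon>0$ with

$$\lambda(u)^Tx(u)+\varepsilon\|\lambda(u)\|<0,\qquad u\in M. \tag{5}$$

Let $\chi_1,\dots,\chi_q$ be a partition of unity on $K$ with $\operatorname{supp}\chi_j\subset K_j$. Define

$$Y(x)=\Big(\sqrt{\chi_1(x)}\,\sigma_1(x),\ \dots,\ \sqrt{\chi_q(x)}\,\sigma_q(x)\Big)\in\mathbb F^{n\times qr},$$

where the $j$th block is zero outside $K_j$. This mapping is continuous. The vector $\mathcal A(Y(x)Y(x)^*)$ is a convex combination of points within $\varepsilon$ of $x$, so it is itself within $\varepsilon$ of $x$. By (5), the continuous mapping $Z(u)=Y(x(u))$ satisfies

$$\langle Z(u),H_uZ(u)\rangle=\lambda(u)^T\mathcal A(Z(u)Z(u)^*)<0,\qquad u\in M.$$

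Lemma 3.2(ii) shows that $qr>k$. □

**Corollary 3.1** *For every $r\ge2$, there is a QM mapping of order $r$ with $2r+\theta+1$ components that satisfies the hypotheses of Theorem 2.1(iii) and has no continuous right inverse.*

*Proof* Take $k=r$ and $q=1$ in Theorem 3.1, and use (2). For $r\ge2$ we have $2r+\theta+1\le\varphi(r+1)$ over both fields. □

Let $r_{\mathbb F}(m)$ be the least $r$ such that every definite homogeneous QM mapping of order $r$ with $m$ components, for every $n$, has a continuous right inverse.

**Corollary 3.2** (Order Needed for Continuity) *For $m\ge3$,*

$$\Big\lfloor\frac{m-1}2\Big\rfloor\le r_{\mathbb C}(m)\le\Big\lfloor\frac m2\Big\rfloor,\qquad \Big\lfloor\frac m2\Big\rfloor\le r_{\mathbb R}(m)\le m-1 .$$

*In particular, $r_{\mathbb C}(m)=(m-1)/2$ for odd $m$.*

*Proof* The upper bounds are Theorem 2.2(ii). For the lower bounds, let $k=\lfloor(m-\theta-1)/2\rfloor$; we must show that $r_{\mathbb F}(m)\ge k+1$. This is trivial for $k=0$. Otherwise apply Theorem 3.1 with $q=1$, appending a zero matrix if necessary. □

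*Remark 3.1* Over $\mathbb C$, rank reduction [1, Theorem 2.1] solves each individual system with $\lfloor\sqrt m\rfloor$ columns. For the examples of Theorem 3.1, solutions of that order need at least $(m-1)/(2\sqrt m)$ continuous branches on open sets to cover $\operatorname{ri}W$.

*Remark 3.2* Corollary 3.2 leaves a gap of one for even $m$ over $\mathbb C$, and a factor of two over $\mathbb R$. We also do not decide whether Proposition 2.2 has an analogue for $\theta r\ne2$. The dimension $n$ produced by Lemma 3.1 is large, and we have not tried to minimize it.

### 3.3 Continuous Choice of the Product $ZZ^*$

If only the semidefinite variable must be continuous, the quadratic bound survives with the loss of exactly one function. Part (i) below uses the genericity idea of [15], with one objective serving all right-hand sides.

**Theorem 3.2** (Continuous Low-Rank Solutions) *Let $r\ge1$, and let $W$ be given by (2).*

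(i) *If $m\le\varphi(r+1)-1$, there is a continuous mapping $X$ on $\operatorname{ri}W$ with $X(x)\succeq0$, $\operatorname{rank}X(x)\le r$ and $\mathcal A(X(x))=x$.*

(ii) *There is a definite system with $m=\varphi(r+1)$ and $n=r+2$ for which no such mapping exists.*

*Proof* (i) Let $\mathcal M_s\subset\mathcal H^n$ be the manifold of matrices of nullity $s$. Its normal space at a matrix with kernel $V$ consists of the Hermitian matrices with range in $V$. By Sard's theorem, some $C\succ0$ is a regular value of all the mappings

$$\mathcal M_s\times\mathbb R^m\to\mathcal H^n,\qquad(Y,\lambda)\mapsto Y+\sum_i\lambda_iA_i .$$

Thus, whenever $V=\ker(C-\sum\lambda_iA_i)$, the mapping $\mathcal A$ is injective on Hermitian matrices with range in $V$. In particular $\varphi(\dim V)\le m$, so $\dim V\le r$.

For $x\in\operatorname{ri}W$, minimize $\langle C,X\rangle$ subject to $\mathcal A(X)=x$ and $X\succeq0$. The minimum is attained because $C\succ0$. By (2) the problem is strictly feasible, so it has a dual solution $\lambda$. Complementary slackness puts the range of every minimizer in $\ker(C-\sum\lambda_iA_i)$. The minimizer $X(x)$ is therefore unique and has rank at most $r$.

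The optimal value is convex in $x$, and hence continuous on $\operatorname{ri}W$. If $x_\nu\to x$ in $\operatorname{ri}W$, the sequence $X(x_\nu)$ is thus bounded, and each of its limit points is optimal for $x$. Uniqueness gives $X(x_\nu)\to X(x)$.

(ii) Identify $\mathbb R^m$ with $\mathcal H^{r+1}$, and define

$$\mathcal A\begin{pmatrix}X'&w\\w^*&t\end{pmatrix}=X'+tI_{r+1}.$$

Taking the trace shows that the system is definite, and $W$ is the positive semidefinite cone.

For a rank-one projection $P$ on $\mathbb F^{r+1}$, consider the interior point $2I-P$. A positive semidefinite solution of rank at most $r$ has $X'=(2-t)I-P$ positive semidefinite and singular. This forces $t=1$ and $X'=I-P$, which already has rank $r$. Positive semidefiniteness gives $Pw=0$, and the Schur complement $1-\|w\|^2$ must vanish. A continuous solution would therefore contradict Lemma A.2. □

## 4 Application: Worst-Case Implementation Errors

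In [1, Sect. 4.2], a solution of a linear system is perturbed by a matrix $\Delta$ lying in an intersection of at most $\theta r$ ellipsoids. When the nominal residual is zero, the worst perturbation solves

$$v(\rho)=\max\{\|A\Delta\|^2:\ \|C_i\Delta\|^2\le\rho_i,\ i=1,\dots,p,\ \Delta\in\mathbb F^{n\times r}\}, \tag{6}$$

where $\sum_iC_i^*C_i\succ0$. An *$\varepsilon$-optimal rule* assigns to each $\rho\in(0,\infty)^p$ a feasible $\Delta(\rho)$ with $\|A\Delta(\rho)\|^2\ge(1-\varepsilon)v(\rho)$.

Problem (6) is homogeneous, so its semidefinite relaxation stays tight for a number of ellipsoids quadratic in $r$. For continuous rules over $\mathbb C$, however, the restriction $p\le2r$ can be improved by at most one.

**Theorem 4.1** (Continuous Near-Optimal Perturbations)

(i) *If $p\le\theta r$, then (6) has a continuous $\varepsilon$-optimal rule for every $\varepsilon\in(0,1)$.*

(ii) *If $r\ge2$ and $p=2r+\theta$, there is an instance with positive diagonal $C_i$ whose relaxation is tight for every $\rho$, but which has no continuous $\varepsilon$-optimal rule for some $\varepsilon>0$.*

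*Proof* (i) We may assume $A\ne0$. The relaxed value $\bar v(\rho)\ge v(\rho)$ is finite, positive and concave, and hence continuous. For each $\rho$, some $X\succ0$ satisfies

$$\langle C_i^*C_i,X\rangle<\rho_i\quad(1\le i\le p),\qquad\langle A^*A,X\rangle>(1-\varepsilon)\bar v(\rho).$$

These conditions are convex in $X$ and persist near $\rho$. A partition of unity therefore gives a continuous $X(\rho)\succ0$ that satisfies them everywhere.

The $p+1$ matrices $A^*A,C_1^*C_1,\dots,C_p^*C_p$ define a definite homogeneous mapping. Let $\sigma$ be its right inverse from Theorem 2.2(ii), and take $\Delta(\rho)=\sigma(\mathcal A(X(\rho)))$.

(ii) Use Lemma 3.2 with $k=r$, so that $m=p+1$. Put $E_i=A_i+cI$ for $1\le i\le p$, with $c>0$ so large that all $E_i\succ0$. Since $A_1=I$, we can write $H_u=A_m+\sum_{i\le p}\mu_i(u)E_i$ with continuous $\mu_i$. Choose $\beta$ so large that $\tau_i=\mu_i+\beta$ is positive on $M$ and $Q=\beta\sum_iE_i-A_m\succeq0$. Then

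$$H_u=\sum_{i=1}^p\tau_i(u)E_i-Q .$$

Set $C_i=E_i^{1/2}$ and $A=Q^{1/2}$. Theorem 2.1(iii), applied to $Q,E_1,\dots,E_p$, shows that the relaxation is tight.

Let $\rho_i(u)=\langle E_i,X_u\rangle>0$. Tightness gives $v(\rho(u))\ge\langle Q,X_u\rangle$. By Lemma 3.2(i) and compactness, there is an $\varepsilon\in(0,1)$ such that

$$\sum_i\tau_i(u)\rho_i(u)<(1-\varepsilon)\langle Q,X_u\rangle,\qquad u\in M.$$

For a continuous $\varepsilon$-optimal rule, $Z(u)=\Delta(\rho(u))$ would then satisfy $\langle Z(u),H_uZ(u)\rangle<0$ on all of $M$. This contradicts Lemma 3.2(ii). □

## Appendix A: Two Topological Lemmas

We use Stiefel–Whitney classes over $\mathbb R$ and integral Chern classes over $\mathbb C$. The following facts are standard [17]:

- The total class is multiplicative under direct sums.
- The first class is additive under tensor products of line bundles.
- A bundle with a nowhere-zero section has vanishing top class.
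- The first class $a$ of the tautological line bundle on $\mathbb FP^k$ satisfies $a^k\ne0$.

**Lemma A.1** *For every $k\ge1$, there are a compact set $M\subset\mathbb R^{2k+\theta-1}$ and a continuous family $P_u$, $u\in M$, of rank-one projections on some $\mathbb F^\ell$ such that every continuous $Y:M\to\mathbb F^{\ell\times k}$ satisfies $P_uY(u)=0$ for some $u$.*

*Proof* Let $L$ be the line bundle formed by the ranges of the $P_u$, and let $a$ be its first class. The columns of $P_uY(u)$ form a section of $L^{\oplus k}$, whose top class is $a^k$. It suffices to arrange that $a^k\ne0$.

Over $\mathbb R$, take the tautological bundle on $\mathbb RP^k$. This manifold embeds in $\mathbb R^{2k}$ by Whitney's embedding theorem [18].

Over $\mathbb C$, take $M=(\mathbb CP^1)^k=(S^2)^k$. Let $L\subset M\times(\mathbb C^2)^{\otimes k}$ be the tensor product of the tautological bundles of the factors, and let $a_1,\dots,a_k$ be their first classes. Since $a_i^2=0$,

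$$a^k=(a_1+\dots+a_k)^k=k!\,a_1\cdots a_k\ne0\quad\text{in }H^{2k}(M;\mathbb Z)\cong\mathbb Z .$$

Finally, $S^2\times\mathbb R$ is homeomorphic to $\mathbb R^3\setminus\{0\}$. Hence $(S^2)^j\times\mathbb R$ embeds in $\big((S^2)^{j-1}\times\mathbb R\big)\times\mathbb R^2$. By induction, $M$ embeds in $\mathbb R^{2k+1}$. □

**Lemma A.2** *For $r\ge1$, there is no continuous assignment of a unit vector $w(P)\in\ker P$ to the rank-one projections $P$ on $\mathbb F^{r+1}$.*

*Proof* The kernels form the orthogonal complement of the tautological bundle on $\mathbb FP^r$. This bundle has rank $r$ and total class $(1+a)^{-1}$. Its top class is $(-a)^r\ne0$. □

## References

1. Beck, A.: Convexity properties associated with nonconvex quadratic matrix functions and applications to quadratic programming. J. Optim. Theory Appl. **142**, 1–29 (2009)
2. Beck, A.: Quadratic matrix programming. SIAM J. Optim. **17**, 1224–1238 (2006)
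3. Barvinok, A.: Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom. **13**, 189–202 (1995)
4. Pataki, G.: On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res. **23**, 339–358 (1998)
5. Au-Yeung, Y.H., Poon, Y.T.: A remark on the convexity and positive definiteness concerning Hermitian matrices. Southeast Asian Bull. Math. **3**, 85–92 (1979)
6. Barvinok, A.: A remark on the rank of positive semidefinite matrices subject to affine constraints. Discrete Comput. Geom. **25**, 23–31 (2001)
7. Corey, D., Johnson, C.R., Kirk, R., Lins, B., Spitkovsky, I.: Continuity properties of vectors realizing points in the classical field of values. Linear Multilinear Algebra **61**, 1329–1338 (2013)
8. Lins, B., Parihar, P.: Continuous selections of the inverse numerical range map. Linear Multilinear Algebra **64**, 87–99 (2016)
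9. Gutkin, E., Jonckheere, E.A., Karow, M.: Convexity of the joint numerical range: topological and differential geometric viewpoints. Linear Algebra Appl. **376**, 143–171 (2004)
10. Agrachev, A., Lerario, A.: Systems of quadratic inequalities. Proc. Lond. Math. Soc. **105**, 622–660 (2012)
11. Chandrasekaran, V., Duff, T., Rodriguez, J.I., Shu, K.: Lagrangian dual sections: a topological perspective on hidden convexity. arXiv:2510.06112 (2025)
12. Chen, J., Dawkins, H., Ji, Z., Johnston, N., Kribs, D., Shultz, F., Zeng, B.: Uniqueness of quantum states compatible with given measurement results. Phys. Rev. A **88**, 012109 (2013)
13. Heinosaari, T., Mazzarella, L., Wolf, M.M.: Quantum tomography under prior information. Commun. Math. Phys. **318**, 355–374 (2013)
14. Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)
15. Alizadeh, F., Haeberly, J.-P.A., Overton, M.L.: Complementarity and nondegeneracy in semidefinite programming. Math. Program. **77**, 111–128 (1997)
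16. Byrnes, C.I., Gusev, S.V., Lindquist, A.: A convex optimization approach to the rational covariance extension problem. SIAM J. Control Optim. **37**, 211–229 (1998)
17. Milnor, J.W., Stasheff, J.D.: Characteristic Classes. Princeton University Press, Princeton (1974)
18. Whitney, H.: The self-intersections of a smooth $n$-manifold in $2n$-space. Ann. Math. **45**, 220–246 (1944)
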